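# WAVELET BASIS AND TIME ORIGIN OF THE HM-MVAR MODEL: IDENTIFIABILITY, OBSTRUCTION TO STATIONARITY AND ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HM-MVAR model describes interactions between spike trains and the wavelet coefficients of local field potentials. It is written after a wavelet and a time origin have been chosen. We ask whether one recording can obey the model for two different choices. We assume summable interactions, spiking probabilities bounded away from 0 and 1, and a growth condition that is automatic for bounded masks. We prove that the law of the recording determines, up to scale, every coefficient that acts on a neuron or acts nonlinearly on a rhythm. It also determines the spike equations and, up to a fixed rotation, the Gaussian innovations. A single such interaction identifies an orthonormal wavelet filter, and identifies the time origin modulo the spacing of the rhythm involved. Consequently, a stationary recording can obey the model only if its field potential is a linear filter of autonomous spike trains plus an independent Gaussian process. Finally, for ergodic recordings with such an interaction, maximum likelihood over a well-specified compact class recovers the orthonormal wavelet.

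*MSC2020 subject classifications:* Primary 62M10; secondary 60G10, 42C40, 62P10.

*Keywords and phrases:* Identifiability, Wavelet, Hawkes process, Additive model, Functional connectivity.

## 1. Introduction

Neurons often fire at a preferred phase of a brain rhythm, and the power of one rhythm may follow the phase of another. Spaziani, Girardeau, Bethus and Reynaud-Bouret [14] introduced the Heterogeneous Multiscale Multivariate Autoregressive (HM-MVAR) model to gather such phenomena in one directed graph. Its vertices are neurons and rhythms. A rhythm is one level of the wavelet expansion of a local field potential (LFP).

The neurons exist independently of the analysis. The rhythms depend on a wavelet, and on the sample at which the dyadic grid starts. During sleep, the setting of the application in [14], no sample is special. So can a recording that obeys the model on one grid also obey it on another grid, or for another wavelet? In particular, can it be stationary?

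It is noted in [14] that the vector of coefficients is only block stationary, since its entries appear periodically. This does not settle the question for the recording: Gaussian white noise obeys the model for every orthonormal wavelet and every origin. Leblanc [6] constructs periodically stationary solutions of a related model with continuous-time spikes. The periodicity created by filter banks is classical at the level of covariances [13, 1]. For independent coefficients, the obstruction is of Darmois–Skitovich type [5]. Here, however, the coefficients interact at every lag, and these interactions might compensate for the grid.

The closest results concern finitely many variables. For additive structural equations with Gaussian noise, $C^2$ functions and *known* coordinates, Rothenhäusler, Ernest and Bühlmann [12] show that equivalent models have residuals related by a constant rotation. For *unknown* linear coordinates and general nonlinear mechanisms, Welch, Zhang and Uhler [15] identify each latent variable up to mixing with its own and upstream layers of the graph. They also show that variables within a layer cannot in general be separated.

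The method of [15] starts from the leaves of a finite graph, which a bi-infinite recording need not have. Moreover, two wavelet bases generate different filtrations, so their one-step predictions cannot simply be equated. Finally, the masks of [14] are not differentiable, and part of the data is binary.

To our knowledge, the question has not been studied. Under Assumptions (A1)–(A3) below, we do the following.

- We identify individually, among all finitely supported periodic bases, the coefficients that act on a neuron or act nonlinearly on a rhythm. For additive Lipschitz mechanisms, this goes beyond the layers of [15] and removes the known coordinates of [12].
- We show that each such interaction excludes stationarity, whatever the other parameters are, and we describe the stationary solutions that remain.
- We turn identifiability into a consistent estimator of an orthonormal wavelet over a compact class of models.

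Section 2 sets up the model, and Sections 3, 4 and 5 treat these three points in order. All proofs are in the Supplementary Material at the end.

## 2. The model in an arbitrary basis

### 2.1. Notation

We write $i:j$ for the integers from $i$ to $j$. A recording $Y=(X,S)$ consists of $P$ real signals $X=(X^p_t)_{p\in1:P,\,t\in\mathbb Z}$ and $M\ge0$ binary spike trains $S=(S_a)$. The spike index $a=(m,t)$ has the *stamp* $\ell_a=t$. Let $V$ be the space of finitely supported signals.

**DEFINITION 2.1 (Local basis).** A local basis is a family $(\phi_\lambda,\tilde\phi_\lambda,\ell_\lambda)_{\lambda\in\Lambda}$ in $V\times V\times\mathbb Z$ with the following properties, where $w_\lambda(x)=\langle\tilde\phi_\lambda,x\rangle$.

- Each stamp $\ell_\lambda$ is shared by finitely many indices, and translation by some period $Q$ permutes the family.
- One has $w_\lambda(\phi_\rho)=\mathbb 1_{\lambda=\rho}$, and $x=\sum_\lambda w_\lambda(x)\phi_\lambda$ for every signal $x$.

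The basis is orthonormal if $\tilde\phi_\lambda=\phi_\lambda$ for all $\lambda$.

We set $W_\lambda=w_\lambda(X)$. The variables $W_\lambda$ and $S_a$ with stamp at most $t$ generate $\mathcal F_t$. In [14], the basis is a wavelet basis and $\ell_\lambda$ is the left end of the support of $\phi_\lambda$.

### 2.2. Evolution equations

A *model* $\mathcal M$ consists of a local basis together with spiking probabilities and residuals

$$\pi_a=\nu_a+\sum_e h_{ae}S_e+\sum_\rho g_{a\rho}(W_\rho),\tag{1}$$

$$\varepsilon_\lambda=\frac1{\sigma_\lambda}\Big(W_\lambda-\mu_\lambda-\sum_e b_{\lambda e}S_e-\sum_\rho f_{\lambda\rho}(W_\rho)\Big).\tag{2}$$

We view both as functions of $Y$. The parameters are $Q$-periodic, $\sigma_\lambda>0$, and $f_{\lambda\rho}(0)=g_{a\rho}(0)=0$. An interaction vanishes unless its source (second index) has a strictly smaller stamp than its target (first index). **Every model in this article satisfies the following assumptions.**

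- **(A1)** For each source, $|h_{ae}|$, $|b_{\lambda e}|$, $\mathrm{Lip}(f_{\lambda\rho})$, $\mathrm{Lip}(g_{a\rho})$ and $\|g_{a\rho}\|_\infty$ are summable over the targets.
- **(A2)** For some $\eta>0$, all $\pi_a$ lie in $[\eta,1-\eta]$ for every configuration.
- **(A3)** $\gamma:=\max_\rho\sum_\lambda\limsup_{|u|\to\infty}|f_{\lambda\rho}(u)/u|<1$.

By periodicity, (A1) also gives summability over the sources.

In [14], $f_{\lambda\rho}$ and $g_{a\rho}$ are finite combinations of Lipschitz masks with lag-dependent weights. The existence condition of [14, Theorem 3.2] implies (A1) and (A3): in the notation of that theorem, $\sum_\lambda\mathrm{Lip}(f_{\lambda\rho})\le2^J\sum_b e_b<1$. For bounded masks $\gamma=0$, however strong the interactions are. Assumption (A2) adds a margin to the requirement that $\pi_a$ be a probability.

**DEFINITION 2.2 (Solution).** A recording $Y$ solves $\mathcal M$ if it is integrable, its law is invariant under translation by $Q$, and the following holds for each $t$. Given $\mathcal F_{t-1}$, the variables $S_a$ and $\varepsilon_\lambda$ with stamp $t$ are independent, with laws Bernoulli$(\pi_a)$ and $\mathcal N(0,1)$.

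**LEMMA 2.3.** *Every solution has moments of all orders.*

This is proved in [14] for bounded masks only.

### 2.3. Active rhythms

**DEFINITION 2.4.** An index $\rho$ is *nonlinear* if some $f_{\lambda\rho}$ is not linear. It is *active* if it is nonlinear or some $g_{a\rho}$ is nonzero. A rhythm is active if one of its coefficients is.

**EXAMPLE (Interactions of [14]).** Any edge from a rhythm to a neuron makes that rhythm active, whether it represents phase locking or power. The power and phase-power interactions between rhythms do so too, since they apply an absolute value, a positive part or a negative part to their source.

## 3. Identifiability

Primes refer to a second model.

**THEOREM 3.1.** *Let $Y$ solve two models $\mathcal M$ and $\mathcal M'$, whose local bases, stamps and periods may differ.*

1. *There are a bijection $\rho\mapsto\rho'$ between their active indices and constants $c_\rho\ne0$ such that $w'_{\rho'}=c_\rho w_\rho$.*
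2. *The spike equations coincide: $\nu'=\nu$, $h'=h$ and $g'_{a\rho'}(c_\rho u)=g_{a\rho}(u)$.*
3. *There is a deterministic orthogonal operator $O:\ell^2(\Lambda)\to\ell^2(\Lambda')$ such that $\varepsilon'_\alpha=\sum_\lambda O_{\alpha\lambda}\varepsilon_\lambda$ in $L^2$ for all $\alpha\in\Lambda'$.*

No genericity, sparsity or faithfulness is required. White noise shows that inactive coefficients need not be identifiable. Some restriction on growth is also necessary: if two independent standard Gaussian coefficients drive a third through $W_1^2+W_2^2$, they can be rotated freely.

The theorem has the following finite-dimensional consequence, to be compared with [15].

**COROLLARY 3.2.** *Let $Z\in\mathbb R^n$ satisfy $Z_i=\mu_i+\sum_{k<i}f_{ik}(Z_k)+\sigma_i\varepsilon_i$, with Lipschitz $f_{ik}$, $\sigma_i>0$ and independent standard Gaussian $\varepsilon_i$. Let $Z'$ satisfy a system of the same kind. Suppose that $AZ$ and $A'Z'$ have the same law, with $A,A'$ invertible. If some $f_{ik}$ is not affine, then row $k$ of $A^{-1}$ is proportional to a row of $A'^{-1}$.*

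The proof of Theorem 3.1 rests on two lemmas. The first provides a quantity that does not depend on the filtration, as is customary for Gibbs measures [4].

A *local change* $\Theta$ adds a fixed $v\in V$ to $X$ and flips a fixed finite set of spike variables. Put $q_a=\pi_a^{S_a}(1-\pi_a)^{1-S_a}$ and

$$D^\Theta=\varepsilon(\Theta Y)-\varepsilon(Y),\qquad R^\Theta=\sum_a\log\frac{q_a(Y)}{q_a(\Theta Y)},$$

$$\mathcal E^\Theta=\langle\varepsilon,D^\Theta\rangle+\tfrac12\|D^\Theta\|^2+R^\Theta,\tag{3}$$

where $\|\cdot\|$ is the $\ell^2$ norm.

**LEMMA 3.3.** *For a solution $Y$, these series converge absolutely almost surely. The law of $\Theta^{-1}Y$ is equivalent to that of $Y$, with density $\exp(-\mathcal E^\Theta)$.*

The second lemma concerns large amplitudes. The contribution of $W_\rho=u$ to the residuals is

$$F_\rho(u)=\big(\sigma_\lambda^{-1}[u\mathbb 1_{\lambda=\rho}-f_{\lambda\rho}(u)]\big)_{\lambda\in\Lambda}.$$

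The vectors $F_\rho(u)/u$ are dominated by one summable sequence, so they are relatively compact in $\ell^2$. Their limit points as $|u|\to\infty$ are called the *slopes* of $\rho$.

**LEMMA 3.4.** *Choose a slope $\bar F_\lambda$ for each $\lambda$.*

1. *If $\zeta\in\ell^2(\Lambda)$ and, for each $\lambda$, either $\zeta_\lambda=0$ or $\langle\zeta,\bar F_\lambda\rangle=0$, then $\zeta=0$.*
2. *The slopes span a dense subspace. Every vector supported on stamps larger than $\ell_\rho$ lies in the closed span of $\{\bar F_\lambda:\lambda\ne\rho\}$.*

We combine these lemmas with mixed finite differences, a classical tool for Darmois–Skitovich theorems and ridge functions [5, 7]. Second derivatives of the log-density are also the starting point of [15]. Here, growth at large amplitudes replaces the search for leaves.

## 4. Time origin and stationarity

### 4.1. Wavelet bases

A finitely supported biorthogonal wavelet basis [2] is given by a depth $J\ge1$, an origin $\tau\in\mathbb Z$ and two real Laurent polynomials $m_0,m_1$. They satisfy $m_0(-1)=m_1(1)=0$, and

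$$m_0(z)m_1(-z)-m_0(-z)m_1(z)\quad\text{is a nonzero monomial.}\tag{4}$$

The rhythm $j\in0:J$ has *spacing* $\Delta_j$, where $\Delta_0=2^J$ and $\Delta_j=2^{J+1-j}$ for $j\geq1$. On each LFP, $\tilde\phi_{j,k}$ has generating function $z^{\tau+k\Delta_j}\Psi_j(z)$, where

$$\Psi_j(z)=m_0(z)\,m_0(z^2)\cdots m_0(z^{\Delta_j/4})\;m_{\min(j,1)}(z^{\Delta_j/2})\tag{5}$$

has $\log_2\Delta_j$ factors. By an orthonormal wavelet we mean, as usual, that

$$m_0(z)m_0(1/z)+m_0(-z)m_0(-1/z)=2,\qquad m_1(z)=\pm z^{2i+1}m_0(-1/z)\tag{6}$$

for some integer $i$. A *wavelet model* is a model in a wavelet basis.

### 4.2. What one active rhythm determines

**THEOREM 4.1.** *Let $Y$ solve a wavelet model in which rhythm $j$ of some LFP is active.*

1. *If $Y$ translated by $t$ solves any model in the same basis, then $\Delta_j$ divides $t$.*
2. *Suppose that $Y$ solves a second wavelet model and that both wavelets are orthonormal. Then their filters agree up to sign and translation. If the depths are equal, the second basis is, up to signs, the first translated by a multiple of $\Delta_j$.*
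3. *Suppose in addition that the depths are equal, that $\Delta_j=2^J$, and that both models use the stamps of [14]. Then the models coincide up to those signs, and have the same connectivity graph.*

Thus, as soon as one rhythm is active, starting the grid one sample later takes the recording out of the whole model class. No change of masks, interaction functions or stamps can repair this.

The algebraic input is the following lemma. Write $\doteq$ for equality up to a nonzero monomial factor. Call a Laurent polynomial $A$ *primitive* if it is not a monomial and $A(z),A(-z)$ have no common nonzero root.

**LEMMA 4.2.** *If $\prod_{i=1}^nA_i(z^{2^{i-1}})\doteq\prod_{i=1}^{n'}A'_i(z^{2^{i-1}})$ with all $A_i,A'_i$ primitive, then $n=n'$ and $A_i\doteq A_i'$ for each $i$.*

### 4.3. Stationary solutions

**THEOREM 4.3.** *Let a stationary recording $Y=(X,S)$ solve a wavelet model. Then no rhythm is active. The spike trains form an autonomous linear Hawkes process in discrete time, and*

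$$X_t=c+\sum_{s\in\mathbb Z}K(t-s)S_s+Z_t,$$

*where $K$ is a summable matrix kernel and $Z$ is a centered stationary Gaussian process independent of $S$.*

Such solutions exist with $K\ne0$. It suffices to take an orthonormal wavelet with the stamps of [14], a white noise $Z$, and a kernel supported on lags longer than the wavelets.

**EXAMPLE (The spacing is sharp).** Take a white Gaussian LFP and an orthonormal wavelet. Let one neuron be phase locked to rhythm $j$, with weights depending only on the lag. The joint law is invariant under translation by $\Delta_j$. By Theorem 4.1, this is its least period.

**EXAMPLE (A random origin remains visible).** Suppose that rhythm $j$ is active and that $Y$ is invariant and ergodic under translation by $2^J$. Translate $Y$ by an independent uniform $U\in0:2^J-1$. The result is stationary. However, translates that differ modulo $\Delta_j$ have distinct ergodic laws, which are therefore mutually singular. Hence $U\bmod\Delta_j$ is a function of the trajectory, and the randomized process is not mixing.

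**EXAMPLE (Size of the effect).** Let $X$ be standard Gaussian white noise, $W$ a Haar coefficient of level $j\ge1$, and $\kappa$ an even mask, such as a truncated power. Move the grid by $\Delta_j/2$. The correlations $r_\alpha$ of $W$ with the new coefficients satisfy $\sum r_\alpha^2=1$, and two of them equal $-1/2$. The new coefficients are independent, and $\kappa$ has no Hermite component of degree one. By Mehler's formula, the best additive function of them explains the variance

$$\sum_\alpha\mathrm{Var}\,\mathbb E[\kappa(W)\mid W'_\alpha]\le\mathrm{Var}\,\kappa(W)\sum_\alpha r_\alpha^4\le\tfrac38\,\mathrm{Var}\,\kappa(W).$$

## 5. Estimation of the wavelet by likelihood

When the recording does have a preferred grid, the wavelet can be estimated from the data. Block $i$ consists of the variables with stamps in $iQ:(i+1)Q-1$.

**DEFINITION 5.1 (Contrast).** With $\varphi$ the standard Gaussian density, set

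$$C_i(\mathcal M)=-\sum_{\lambda\text{ in block }i}\log\frac{\varphi(\varepsilon_\lambda)}{\sigma_\lambda}-\sum_{a\text{ in block }i}\log q_a .$$

Fix $J$, an integer $B\ge1$ and $\eta\in(0,1/2)$. Let $\mathcal K$ be the class of wavelet models of depth $J$ and period $2^J$ with the following properties.

- The wavelet is orthonormal, the filters have exponents in $0:B$, $\tau\in0:2^J-1$, and $\ell_{j,k}=\tau+k\Delta_j$.
- Lags are at most $B$, $\sigma_\lambda\in[1/B,B]$, $|\mu_\lambda|,|b_{\lambda e}|\le B$, and (A2) holds with this $\eta$.
- One has $f_{\lambda\rho}(u)=A_{\lambda\rho}u+f^0_{\lambda\rho}(u)$ with $\sum_\lambda|A_{\lambda\rho}|\le1-\eta$. The functions $f^0_{\lambda\rho}$ and $g_{a\rho}$ are $B$-Lipschitz and bounded by $B$.

We give $\mathcal K$ the topology of convergence of the scalars and locally uniform convergence of the functions. Let $\hat{\mathcal M}_N$ minimize $\sum_{i=0}^{N-1}C_i$ over $\mathcal K$. It uses $N2^J+O(1)$ consecutive samples.

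**THEOREM 5.2.** *Let $Y$ solve $\mathcal M\in\mathcal K$ and be ergodic under translation by $2^J$. Almost surely, $Y$ solves every limit point of $(\hat{\mathcal M}_N)$. In particular, if rhythm $j$ is active, every limit point has the true spike equations, and has the true basis up to signs and translation by a multiple of $\Delta_j$.*

The point is that contrasts built on different filtrations can be compared.

**LEMMA 5.3.** *Let $\mathcal M,\mathcal M'$ have orthonormal local bases and the same period, and let $Y$ solve $\mathcal M$. Then $\mathbb EC_0(\mathcal M')\ge\mathbb EC_0(\mathcal M)$, with equality if and only if $Y$ solves $\mathcal M'$.*

## 6. Conclusion

Under (A1)–(A3), the active coefficients of an HM-MVAR model are determined by the recording. The same rigidity means that every edge from a rhythm to a neuron asserts the existence of a preferred time grid. For a stationary recording, a fitted edge of this kind may reflect a real dependence, but it belongs to an approximation and not to an exact model. Undecimated causal transforms, as in [11], avoid the grid and seem better suited to that case.

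Apart from the Haar example, our results are qualitative. We give no general lower bound on the distance to stationarity and no rate in Theorem 5.2. Non-Gaussian innovations, and spiking probabilities that reach 0, are not covered.

## SUPPLEMENTARY MATERIAL

### S.1. Proof of Lemma 2.3

Let $d$ be the number of indices $\lambda$ per period. For a nonnegative periodic matrix, the rows in one period and the columns in one period have the same total sum.

By (A1), (A3) and dominated convergence, for large $r$ the matrix $\Gamma_{\lambda\rho}=\sup_{|u|\ge r}|f_{\lambda\rho}(u)/u|$ has column sums at most some $\gamma_1<1$. Hence $\Gamma^n$ has row sums at most $d\gamma_1^n$.

Coordinatewise, (2) gives $|W|\le C+\sigma|\varepsilon|+\Gamma|W|$ for a constant $C$. Since $\sup_\rho\mathbb E|W_\rho|<\infty$, each coordinate of $\Gamma^n|W|$ tends to 0 in $L^1$. Thus $|W|\le\sum_{n\ge0}\Gamma^n(C+\sigma|\varepsilon|)$, and Minkowski's inequality concludes. ∎

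### S.2. Proof of Lemma 3.3

By (A1), $|D^\Theta_\lambda|\le k_\lambda$ for a deterministic summable sequence $k$. By (A1) and (A2), the terms of $R^\Theta$ have such a bound too. So (3) converges absolutely whenever the series in (2) do and $\sum_\lambda k_\lambda|\varepsilon_\lambda|<\infty$. This holds almost surely at $Y$. It also holds at $\Theta^{-1}Y$, whose residuals differ from those of $Y$ by a bounded sequence.

The change $\Theta$ moves finitely many variables $W_\lambda,S_a$, with stamps in some interval $t_0+1:t_1$. Let $T\ge t_1$. Given $\mathcal F_{t_0}$, the variables stamped in $t_0+1:T$ have density $\prod\sigma_\lambda^{-1}\varphi(\varepsilon_\lambda)\prod q_a$ with respect to the product of Lebesgue and counting measures. This reference measure is preserved by $\Theta$. The likelihood ratio on $\mathcal F_T$ is therefore $L_T=\exp(-\mathcal E_T^\Theta)$, where the sums in (3) are stopped at stamp $T$.

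We use the following fact [3, Section 4.3]. If $\tilde{\mathbb P}=L_T\mathbb P$ on each $\mathcal F_T$, and $L=\limsup L_T$ is finite $\tilde{\mathbb P}$-almost surely, then $\tilde{\mathbb P}=L\mathbb P$ on $\mathcal F_\infty$. Here $\mathcal F_\infty=\sigma(Y)$, and $L=\exp(-\mathcal E^\Theta)$ is finite and positive under both laws. ∎

### S.3. Proof of Lemma 3.4

The entries of $\bar F_\lambda$ are $\sigma_\kappa^{-1}(\mathbb 1_{\kappa=\lambda}-\bar f_{\kappa\lambda})$, with $\sum_\kappa|\bar f_{\kappa\lambda}|\le\gamma$. The bounded sequence $\xi_\lambda=\zeta_\lambda/\sigma_\lambda$ satisfies, for each $\lambda$, either $\xi_\lambda=0$ or $\xi_\lambda=\sum_\kappa\bar f_{\kappa\lambda}\xi_\kappa$. Hence $\|\xi\|_\infty\le\gamma\|\xi\|_\infty$, so $\xi=0$. This proves part 1 and the density of the span.

The slopes with $\ell_\lambda>\ell_\rho$ belong to the subspace of vectors supported on stamps larger than $\ell_\rho$. By part 1, their span is dense in it. ∎

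### S.4. Proof of Theorem 3.1

Take a common period for the two models. When $\Theta$ only adds $v$, write $D(v),R(v),\mathcal E(v)$. Then

$$D(v)=\sum_\rho D_\rho(w_\rho(v)),\qquad D_\rho(u)=F_\rho(W_\rho+u)-F_\rho(W_\rho).$$

Since $D_\rho-F_\rho$ is bounded, $D_\rho$ and $F_\rho$ have the same slopes along the same sequences.

Only finitely many $w_\rho$ are nonzero on a given finite-dimensional subspace of $V$. Almost surely, $\sum_\lambda|\varepsilon_\lambda|\mathrm{Lip}(f_{\lambda\rho})<\infty$ for all $\rho$. So, on every such subspace, $D$ and $\langle\varepsilon,D\rangle$ are Lipschitz, and $R$ is bounded and continuous.

The density in Lemma 3.3 depends only on the law of $Y$. Using rational $v$ and then continuity, we get, almost surely,

$$\mathcal E(v)=\mathcal E'(v)\quad\text{for all }v\in V.\tag{7}$$

Fix an outcome where all this holds. The bounds $O(1)$ below may depend on it.

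Write $\delta_y\psi(v)=\psi(v+y)-\psi(v)$. We shall use the following fact.

**(F)** *If $\psi$ is Lipschitz on $\mathbb R$ and $\delta_{r_1}\delta_{r_2}\psi$ is constant for all $r_1,r_2$, then $\psi$ is affine.*

Indeed, $\delta_{r_2}\psi$ is bounded, so its constant increments vanish. Thus $\psi-\psi(0)$ is additive and continuous.

Call $\rho$ *matched* if $w_\rho$ is proportional to some $w'_\alpha$. By linear independence, matching is one-to-one.

**Step 1: nonlinear indices are matched.** Let $\rho$ be unmatched. Since $w_\rho=\sum_\alpha w_\rho(\phi'_\alpha)w'_\alpha$, there are $\alpha_1\ne\alpha_2$ with $w_\rho(\phi'_{\alpha_i})\ne0$. Given $r_1,r_2$, choose $y_i\in\mathbb R\phi'_{\alpha_i}$ with $w_\rho(y_i)=r_i$, and put $\square=\delta_{y_1}\delta_{y_2}$.

This operator annihilates every function of a single primed coordinate, so $\square D'=0$. Expanding the square in (3) gives

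$$\square\mathcal E(v)=\langle D(v),\square D(v)\rangle+O(1)$$

on each finite-dimensional subspace, and likewise for $\mathcal M'$. By (7), $\langle D,\square D\rangle$ is bounded on each such subspace.

Fix $u\in\mathbb R$ and $\lambda\ne\rho$. Compare the points $u\phi_\rho+\theta\phi_\lambda$ and $\theta\phi_\lambda$. The values of $D$ are $D_\rho(u)+D_\lambda(\theta)$ and $D_\lambda(\theta)$. The values of $\square D$ are bounded in $\theta$, and their difference is

$$\zeta=\delta_{r_1}\delta_{r_2}D_\rho(u)-\delta_{r_1}\delta_{r_2}D_\rho(0),$$

which depends on neither $\theta$ nor $\lambda$. Subtracting, $\langle D_\lambda(\theta),\zeta\rangle$ is bounded in $\theta$. Hence $\zeta$ is orthogonal to the slopes of every $\lambda\ne\rho$.

Also $\zeta_\rho=0$, because coordinate $\rho$ of $D_\rho$ is linear. Lemma 3.4 gives $\zeta=0$. By (F), $D_\rho$ is affine, so $F_\rho$ is linear. The same argument applies with the models exchanged.

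**Step 2: the rotation.** For a nonlinear $\alpha\in\Lambda'$, write $w'_\alpha=c_\alpha w_\rho$ with $\rho$ its match. For the other $\alpha$, put $c_\alpha=1$. Each term of $D'$ is linear or depends on one unprimed coordinate. Therefore

$$D'(v)=\sum_\rho G_\rho(w_\rho(v)),\qquad G_\rho(u)=D'(u\phi_\rho).$$

By diagonal extraction, choose a deterministic sequence $\theta_n\to\infty$ along which all $F_\rho(\theta_n)/\theta_n$ and all $F'_\alpha(c_\alpha\theta_n)/(c_\alpha\theta_n)$ converge. Call the limits $\bar F_\rho$ and $\bar F'_\alpha$. Define linear maps on $V$ by

$$Lv=\sum_\rho w_\rho(v)\bar F_\rho,\qquad L'v=\sum_\alpha w'_\alpha(v)\bar F'_\alpha.$$

Then $D_\rho(\theta_n)/\theta_n\to L\phi_\rho$ and $G_\rho(\theta_n)/\theta_n\to L'\phi_\rho$.

For $\lambda\ne\rho$,

$$\mathcal E(u\phi_\rho+\theta\phi_\lambda)-\mathcal E(u\phi_\rho)-\mathcal E(\theta\phi_\lambda)=\langle D_\rho(u),D_\lambda(\theta)\rangle+O(1),$$

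and the same holds for $\mathcal E'$ with $G$ in place of $D$. Take $\theta=\theta_n$, divide by $\theta_n$ and use (7):

$$\langle D_\rho(u),L\phi_\lambda\rangle=\langle G_\rho(u),L'\phi_\lambda\rangle\qquad(\lambda\ne\rho).\tag{8}$$

Taking now $u=\theta_n$ gives $\langle L\phi_\rho,L\phi_\lambda\rangle=\langle L'\phi_\rho,L'\phi_\lambda\rangle$. This also holds for $\lambda=\rho$, by dividing (7) at $\theta_n\phi_\rho$ by $\theta_n^2$. Both $L$ and $L'$ have dense range by Lemma 3.4. Hence $L'=OL$ for a deterministic orthogonal operator $O$.

Let $\mathcal H_\rho$ be the closure of $L'(\ker w_\rho)$, the kernel being taken in $V$. By (8), the vector

$$OD_\rho(u)-G_\rho(u)=O\big[D_\rho(u)-uL\phi_\rho\big]-\big[G_\rho(u)-uL'\phi_\rho\big]$$

is orthogonal to $\mathcal H_\rho$. We check that it also belongs to $\mathcal H_\rho$.

- The first bracket is supported on stamps larger than $\ell_\rho$. By Lemma 3.4 it lies in the closure of $L(\ker w_\rho)$, which $O$ maps onto $\mathcal H_\rho$.
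- The second bracket vanishes unless $\rho$ is matched with a nonlinear $\alpha$. In that case it equals $D'_\alpha(c_\alpha u)-c_\alpha u\bar F'_\alpha$. By the same lemma, it lies in the closure of $L'(\ker w'_\alpha)$, which is $\mathcal H_\rho$.

So the vector is zero, and $D'=OD$. In particular, the match of a nonlinear index is nonlinear.

The quadratic terms in (7) now cancel, so $\langle\varepsilon,D_\rho(u)\rangle-\langle\varepsilon',G_\rho(u)\rangle$ is bounded in $u$. Take $u=\theta_n$, divide by $\theta_n$ and use dominated convergence. Almost surely,

$$\langle\varepsilon,Lv\rangle=\langle\varepsilon',OLv\rangle\quad\text{for all }v\in V.\tag{9}$$

Each of $\varepsilon,\varepsilon'$ is an independent standard Gaussian family, and so defines an isometry from $\ell^2$ into $L^2$. By density, $\langle\varepsilon,\zeta\rangle=\langle\varepsilon',O\zeta\rangle$ almost surely for each deterministic $\zeta\in\ell^2$. This proves part 3.

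**Step 3: the spiking probabilities agree.** Let $\Theta$ only flip spikes. By Lemma 3.3, (9) also holds at $\Theta Y$. Subtracting and using the density of $L(V)$ gives $D'^\Theta=OD^\Theta$. These vectors take finitely many values, so part 3 gives $\langle\varepsilon,D^\Theta\rangle=\langle\varepsilon',D'^\Theta\rangle$. Since $\mathcal E^\Theta=\mathcal E'^\Theta$, we obtain

$$R^\Theta=R'^\Theta\quad\text{almost surely.}\tag{10}$$

Let $I_T=(1:M)\times(1:T)$. For $\xi\in\{0,1\}^{I_T}$, let $Y^\xi$ be $Y$ with its spikes in $I_T$ replaced by $\xi$. Set $\Pi(\xi)=\prod_{a\in I_T}q_a(Y^\xi)$, and define $\Pi'$ likewise. For fixed $Y$, both are probability distributions in $\xi$.

By (10) and (A2), $\log(\Pi/\Pi')$ stays within

$$r_T=\eta^{-1}\sum_{e\in I_T}\ \sum_{a:\,\ell_a>T}\big(|h_{ae}|+|h'_{ae}|\big)$$

of a constant, and $r_T=o(T)$ by (A1). Both distributions have mass one, so $|\log(\Pi/\Pi')|\le2r_T$.

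Put $\chi_a(\xi)=(\pi_a-\pi'_a)(Y^\xi)$. The chain rule for relative entropy and Pinsker's inequality for Bernoulli laws give

$$\sum_{a\in I_T}\mathbb E_\Pi\chi_a^2\le r_T.\tag{11}$$

Flipping $\xi_e$ changes $\Pi$ by a factor at most a constant $C$, independent of $T$, by (A1) and (A2). It changes $\chi_a$ by $\pm(h_{ae}-h'_{ae})$. Hence

$$(h_{ae}-h'_{ae})^2\le2(1+C)\,\mathbb E_\Pi\chi_a^2\qquad(a,e\in I_T).$$

By periodicity, one nonzero difference would make the left side of (11) grow linearly in $T$. Thus $h=h'$, and $\chi_a$ depends on $X$ only. Taking expectations in (11) and using periodicity again gives $\chi_a=0$ almost surely.

**Step 4: the edges into neurons.** By Lemma 3.3 and continuity, almost surely $\pi_a(X+v,S)=\pi'_a(X+v,S)$ for all $v\in V$.

If $\rho$ is unmatched, apply the operator $\square$ of Step 1 and evaluate at $v=u\phi_\rho$. The primed side vanishes, so $\delta_{r_1}\delta_{r_2}g_{a\rho}$ is constant. By (F), $g_{a\rho}$ is affine. It is bounded and vanishes at 0, so it is zero. The same holds for unmatched primed indices.

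If $w'_\alpha=cw_\rho$, take $v=u\phi_\rho$. No other matched coordinate moves, so $g_{a\rho}(W_\rho+u)-g'_{a\alpha}(c(W_\rho+u))$ is constant in $u$. It vanishes at $u=-W_\rho$. Finally $\pi_a=\pi_a'$ forces $\nu_a=\nu'_a$. Together with Steps 1 and 2, this proves parts 1 and 2. ∎

### S.5. Proof of Corollary 3.2

Absorb each $f_{ik}(0)$ into $\mu_i$. Replacing $Z_i$ by $\delta^iZ_i$ multiplies $\mathrm{Lip}(f_{ik})$ by $\delta^{i-k}$, so (A3) holds for small $\delta>0$. Do the same for $Z'$.

Place independent copies of $AZ$ in consecutive time blocks of length $n$, and stamp the latent coordinates in their causal order. This recording, with $P=1$ and $M=0$, solves two models. Theorem 3.1 applies, and proportional coordinate functionals belong to the same block. ∎

### S.6. Proof of Lemma 4.2

Write the first product as $\Psi(z)=A_1(z)B(z^2)$. Since $A_1$ is primitive, $B(z^2)$ is a greatest common divisor of $\Psi(z)$ and $\Psi(-z)$ in the ring of Laurent polynomials. So $\Psi$ determines $B$ and $A_1$ up to monomials. Repeat with $B$. The two lists end together, because a nonempty product of such factors is not a monomial. ∎

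### S.7. Proof of Theorem 4.1

By (4) and their prescribed roots, $m_0$ and $m_1$ are primitive, and $m_0(1)\ne0$.

Suppose that $Y$ solves a second wavelet model. Theorem 3.1, applied to an active coefficient, gives

$$z^{\tau+k\Delta_j}\Psi_j=c\,z^{\tau'+k'\Delta'_{j'}}\Psi'_{j'}\tag{12}$$

for some $k,k',j'$ and $c\neq0$. By Lemma 4.2, $\Delta_j=\Delta'_{j'}$ and the factors in (5) agree up to monomials. Evaluating at $z=1$ shows that $j=0$ if and only if $j'=0$.

*Part 1.* Here $Y$ solves a model with the same filters and depth, and with origin $\tau'=\tau-t$. So $j'=j$, and (12) gives $t=(k'-k)\Delta_j$.

*Part 2.* The first factors give $m'_0\doteq m_0$ or $m'_1\doteq m_1$. By (6), either relation implies $m_0'=\pm z^rm_0$ and $m'_1=\pm z^sm_1$, with $r\equiv s\pmod2$.

For equal depths, (5) then gives $\Psi'_i=\pm z^{e_i}\Psi_i$ with $e_i\equiv-r\pmod{\Delta_i}$, for every $i$. Up to signs, the second basis is therefore the first translated by $\tau'-\tau-r$. Signs can be absorbed into the parameters, so part 1 shows that $\Delta_j$ divides this translation.

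*Part 3.* After absorbing the signs, the bases and stamps coincide, and so do the filtrations. Equality of conditional variances and means gives $\sigma=\sigma'$ and $\varepsilon=\varepsilon'$ almost surely. By Lemma 3.3, the last identity persists under local changes. Moving one coefficient gives $f=f'$, and flipping one spike gives $b=b'$. Then $\mu=\mu'$. The spike equations agree by Theorem 3.1. ∎

### S.8. Proof of Theorem 4.3

The translate of $Y$ by one sample has the same law, so it solves the same model. Every $\Delta_j$ is at least 2, so Theorem 4.1 shows that no rhythm is active. Thus $g=0$ and $f_{\lambda\rho}(u)=A_{\lambda\rho}u$. As in S.1,

$$W=\sum_{n\ge0}A^n(\mu+bS+\sigma\varepsilon).$$

Each $\pi_a$ now depends on spikes only. Given $\mathcal F_t$, the later spikes and later residuals therefore have a product law, and the law of those residuals does not depend on $\mathcal F_t$. As $t$ is arbitrary, $\varepsilon$ is independent of $S$. Wavelet synthesis gives

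$$X_t=c_t+\sum_sK(t,s)S_s+Z_t,$$

with $K(t,\cdot)$ summable and $Z$ centered Gaussian and independent of $S$.

By stationarity, $\mathbb E[X_t\mid S]$ is the same function of the translated spike trains for every $t$. By Lemma 3.3, an almost sure identity between summable affine functions of $S$ persists when one spike is flipped, so their coefficients agree. Hence $K(t,s)$ depends only on $t-s$, and $c_t$ is constant. Finally, $Z=X-\mathbb E[X\mid S]$ is stationary. ∎

### S.9. Proof of Lemma 5.3

Both expectations are finite by Lemma 2.3. By locality and periodicity, there is an $r$ with the following property, also valid with the models exchanged. For every $n>2r$, the span $U'$ of the primed basis vectors in blocks $r:n-r-1$ lies in the span $U$ of the unprimed vectors in blocks $0:n-1$.

Comparing dimensions shows that both bases have the same number $d$ of vectors per block. So $U'$ has codimension $2rd$ in $U$. The inclusion also shows that finitely many primed blocks have a joint density.

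Let $H_n,H'_n$ be the entropies of $n$ consecutive blocks, relative to Lebesgue and counting measures. An orthogonal change of coordinates in $U$ preserves entropy. The $2rd$ coordinates orthogonal to $U'$ have second moments $O(n)$, and the boundary blocks contain $O(1)$ spike variables. Subadditivity and the Gaussian upper bound on entropy give

$$H_n\le H'_{n-2r}+O(\log n),\qquad H'_n\le H_{n-2r}+O(\log n).\tag{13}$$

Conditioning on the past gives $H_n\ge n\,\mathbb EC_0(\mathcal M)$. With (13) and the second moments, this shows that all these entropies are finite.

For a stationary sequence with finite block entropies, $H_n/n$ tends to the conditional entropy of one block given its whole past. This follows from the chain rule and the continuity of mutual information along increasing $\sigma$-fields [8]. For the unprimed blocks, the limit is $\mathbb EC_0(\mathcal M)$. By (13), the primed blocks have the same limit.

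Therefore $\mathbb EC_0(\mathcal M')-\mathbb EC_0(\mathcal M)$ is the expected relative entropy between the true conditional law of a primed block given its past and the law prescribed by $\mathcal M'$. It is nonnegative. It vanishes exactly when these laws agree, that is, when $Y$ solves $\mathcal M'$. ∎

### S.10. Proof of Theorem 5.2

We follow Wald's argument [10]. The class $\mathcal K$ is compact and metrizable by the Arzelà–Ascoli theorem. The contrast $C_0$ is continuous on $\mathcal K$. For some constant $C$, it is bounded in absolute value by $C(1+\sum_{|t|\le C}\|X_t\|^2)$, which is integrable by Lemma 2.3.

The ergodic theorem holds uniformly for a family that is continuous in a parameter ranging over a compact metric space and has an integrable envelope [9]. Hence $N^{-1}\sum_{i=0}^{N-1}C_i\to\mathbb EC_0$ uniformly on $\mathcal K$, almost surely. Every limit point of the minimizers thus minimizes $\mathbb EC_0$. By Lemma 5.3, it is solved by $Y$. Theorems 3.1 and 4.1 give the last assertion. ∎
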